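# A short proof that equispaced grids are G-optimal for kriging models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns grid designs for simple and ordinary kriging with two inputs and a separable exponential covariance. Dasgupta, Mukhopadhyay and Keith showed that the equispaced grid minimizes the supremum of the mean squared prediction error ($SMSPE$). A short, self-contained proof of their theorem is given. It rests on one identity, which splits the one-dimensional kriging weights into even and odd parts about the midpoint of a gap. Every term of the prediction variance follows from this identity, in a form that displays the worst prediction point. No inverse matrix is computed, and the prediction variance is never differentiated. The pseudo-Bayesian version and the comparison of grids by majorization are also recovered. The argument gives uniqueness of the optimal grid and allows any number of inputs.

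**Keywords:** G-optimality, grid designs, kriging, majorization, Ornstein–Uhlenbeck sheet

## 1 Introduction

The accuracy of a geostatistical prediction depends on where the process is sampled. When there are two inputs, such as temperature and pressure in the methane flux study of Baran et al. (2015), measurements are often taken on a rectangular grid. The experimenter must then decide how to space the grid lines.

The process considered here has covariance $\sigma^2e^{-\alpha|x-x'|}e^{-\beta|y-y'|}$ and a constant mean, which is known in simple kriging and unknown in ordinary kriging. A grid is *G-optimal* if its largest prediction variance is minimal among grids of the same size spanning the same rectangle. The main theorem of Dasgupta et al. (2021, Theorem 4.1) states that the equispaced grid is G-optimal in both models, for all covariance parameters. Our aim is a simpler proof of it.

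Designs for this covariance have been studied under several criteria. Equal spacing minimizes the integrated prediction variance, by Antognini and Zagoraiou (2010) for one input and Baran et al. (2015) for two. Dasgupta et al. (2022) proved G-optimality for one input, and Santin (2022) proved optimality of equally spaced points for Brownian bridge kernels. Dette and Solinus (2026, Section 3) reduce a maximin problem for separable covariances to marginal problems, which they solve for Markov kernels using a closed form, differentiation and an equalization lemma. Those results concern prediction with a known mean, so the additional term of ordinary kriging does not arise.

To our knowledge, the only earlier proof of the full theorem is that of Dasgupta et al. (2021, Appendices A–C). It imports closed forms for three expressions in the inverse correlation matrix from the calculations of Antognini and Zagoraiou (2010) and Dasgupta et al. (2022). It then solves two bivariate maximization problems on each cell, each by finding critical points, testing a Hessian and examining the four edges. Finally, it invokes a Schur-convexity result of Dasgupta et al. (2022).

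We keep the standard Kronecker factorization with which that proof begins, and replace the three later stages: i) all three expressions are read from the single identity (A.1), which is fixed by the values of the weights at the two ends of a gap; ii) both maximization problems disappear, since $\cosh s\ge1$ and $\sinh^2s\ge0$ locate the worst point; and iii) Jensen's inequality takes the place of Schur-convexity. No result from the design literature is assumed.

Two ideas are borrowed. First, the kriging weights are piecewise exponential and involve only two neighbouring points. This is a classical form of the Markov property (see Du et al., 2009, Lemma 1), and Santin (2022) uses such a local basis for his kernels. Second, the sum of the entries of an inverse correlation matrix can be found by integration. This comes from the theory of the magnitude of a metric space (Leinster and Meckes, 2017, Theorem 4.16), where formula (3) below is also known (Leinster and Willerton, 2013).

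Section 2 sets out the model and Section 3 evaluates the design criterion. Section 4 contains the main theorem and its pseudo-Bayesian version, and Section 5 the comparison by majorization. Section 6 gives a numerical check and Section 7 concludes. The proof of the main theorem consists of equation (1), Lemmas 3.1 and 3.2, and the first paragraph of Appendix B.

## 2 Linear model and preliminaries

Let $Z(x,y)$ be a random function with constant mean $\mu$ and
$$
\operatorname{Cov}\big(Z(x,y),Z(x',y')\big)=\sigma^2e^{-\alpha|x-x'|}e^{-\beta|y-y'|},\qquad \Theta=(\sigma^2,\alpha,\beta)\in(0,\infty)^3 .
$$
It is observed on the grid $\{x_1<\dots<x_n\}\times\{y_1<\dots<y_m\}$, where $n,m\ge2$. The observations, in lexicographic order, form the vector $\mathbf Z$. We write $\mathbf 1$ for a vector of ones.

For $x\in\mathbb R$ let $\mathbf p(x)=(e^{-\alpha|x-x_i|})_{i=1}^n$, and let $P$ be the matrix with columns $\mathbf p(x_1),\dots,\mathbf p(x_n)$. It is positive definite, being the Gram matrix in $L^2(\mathbb R)$ of the linearly independent functions $t\mapsto\sqrt{2\alpha}\,e^{\alpha(t-x_i)}1_{\{t\le x_i\}}$. Put
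$$
A_1(x)=\mathbf p(x)^TP^{-1}\mathbf p(x),\qquad B_1(x)=\mathbf 1^TP^{-1}\mathbf p(x),\qquad \Omega_1=\mathbf 1^TP^{-1}\mathbf 1 .
$$
Define $\mathbf q(y)$, $Q$, $A_2(y)$, $B_2(y)$ and $\Omega_2$ in the same way from $\beta$ and $y_1,\dots,y_m$.

Kriging uses the unbiased predictor $w_0+\mathbf w^T\mathbf Z$ of $Z(x,y)$ with the least mean squared prediction error ($MSPE$). We recall the textbook computation of this error. With $R=P\otimes Q$, $\mathbf r=\mathbf p(x)\otimes\mathbf q(y)$ and $\mathbf v=\mathbf w-R^{-1}\mathbf r$,
$$
\operatorname{Var}\big(Z(x,y)-\mathbf w^T\mathbf Z\big)=\sigma^2\big(1-\mathbf r^TR^{-1}\mathbf r+\mathbf v^TR\mathbf v\big).
$$
In simple kriging $w_0$ removes the bias, so $\mathbf v=0$ is best. In ordinary kriging, unbiasedness for all $\mu$ means $w_0=0$ and $\mathbf 1^T\mathbf v=1-\mathbf 1^TR^{-1}\mathbf r$. By the Cauchy–Schwarz inequality, the least value of $\mathbf v^TR\mathbf v$ is then $(1-\mathbf 1^TR^{-1}\mathbf r)^2/\mathbf 1^TR^{-1}\mathbf 1$, attained at a multiple of $R^{-1}\mathbf 1$. Since $R^{-1}=P^{-1}\otimes Q^{-1}$,
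$$
MSPE(x,y)=\sigma^2\left[1-A_1(x)A_2(y)+\kappa\,\frac{\big(1-B_1(x)B_2(y)\big)^2}{\Omega_1\Omega_2}\right],\tag{1}
$$
where $\kappa=0$ for simple kriging and $\kappa=1$ for ordinary kriging. The two models are treated together from now on.

## 3 Optimal design

As in Dasgupta et al. (2021), the size $n\times m$ and the rectangle $\mathcal D=[x_1,x_n]\times[y_1,y_m]$ are fixed, and the interior grid lines are to be chosen. Their normalization $\mathcal D=[0,1]^2$ will not be needed. A design is written $\xi=(\mathbf d,\boldsymbol\delta)$, with gaps $d_i=x_{i+1}-x_i$ and $\delta_j=y_{j+1}-y_j$. The criterion is
$$
SMSPE(\xi,\Theta)=\sup_{(x,y)\in\mathcal D}MSPE(x,y).
$$

**Lemma 3.1.** *Let $x\in[x_i,x_{i+1}]$. Put $h=\alpha d_i/2$ and $s=\alpha\big(x-\tfrac12(x_i+x_{i+1})\big)$, so that $|s|\le h$. Then*
$$
A_1(x)=e^{-h}\left(\frac{\cosh^2s}{\cosh h}+\frac{\sinh^2s}{\sinh h}\right),\qquad B_1(x)=\frac{\cosh s}{\cosh h}.\tag{2}
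$$
*Moreover,*
$$
\Omega_1=1+\sum_{k=1}^{n-1}\tanh(\alpha d_k/2).\tag{3}
$$
*The same formulas hold for $A_2,B_2,\Omega_2$, with $\beta$ and $\boldsymbol\delta$ in place of $\alpha$ and $\mathbf d$.*

*Proof.* This is shown in Appendix A. ∎

The supremum can now be found by inspection. The resulting expression is equivalent to those in Appendix C of Dasgupta et al. (2021).

**Lemma 3.2.** *Let $a=\frac{\alpha}{2}\max_i d_i$ and $b=\frac{\beta}{2}\max_j\delta_j$. Then*
$$
SMSPE(\xi,\Theta)=\sigma^2\left[1-\frac{e^{-a-b}}{\cosh a\cosh b}+\frac{\kappa}{\Omega_1\Omega_2}\left(1-\frac1{\cosh a\cosh b}\right)^2\right].\tag{4}
$$
*As a function of the four positive variables $a,b,\Omega_1,\Omega_2$, the right side is strictly increasing in $a$ and $b$, and nonincreasing in $\Omega_1$ and $\Omega_2$.*

*Proof.* Since $|s|\le h\le a$, equation (2) gives
$$
A_1(x)\ge\frac{e^{-a}}{\cosh a},\qquad 1\ge B_1(x)\ge\frac1{\cosh a}.
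$$
Both lower bounds are positive. Both are attained at the midpoint of a longest gap, where $s=0$ and $h=a$. The same holds for $A_2$ and $B_2$ with $b$ in place of $a$, so substitution in (1) gives (4). The monotonicity holds because $e^{-t}$ and $1/\cosh t$ are strictly decreasing, with values in $(0,1)$, for $t>0$. ∎

## 4 Prospective designs

A prospective design is chosen before any data are collected, so every $n\times m$ grid spanning $\mathcal D$ is available. The following is Theorem 4.1 of Dasgupta et al. (2021), with uniqueness added.

**Theorem 4.1.** *For simple and for ordinary kriging, and for every $\Theta$, the grid that is equispaced in both inputs is the unique minimizer of $SMSPE(\xi,\Theta)$ among the $n\times m$ grids spanning $\mathcal D$.*

*Proof.* This is shown in Appendix B. ∎

When $\Theta$ has a prior distribution, the pseudo-Bayesian criterion is $\mathcal R(\xi)=E_\Theta[SMSPE(\xi,\Theta)]$. The next statement contains Theorem 4.2 of the same paper, where the three parameters are independent and have densities with bounded support.

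**Theorem 4.2.** *For simple and for ordinary kriging, and for every prior on $(0,\infty)^3$, the equispaced grid minimizes $\mathcal R$. It is the only minimizer if $E[\sigma^2]<\infty$.*

*Proof.* This is also shown in Appendix B. ∎

## 5 Retrospective design

A retrospective design is obtained by adding lines to an existing grid or removing lines from it. Equal spacing may then be out of reach, and unequal grids must be compared.

For vectors of the same length and the same total, write $\mathbf d\prec\mathbf d'$ if, for every $k$, the sum of the $k$ largest entries of $\mathbf d$ is at most the corresponding sum for $\mathbf d'$.

**Definition 5.1** (Dasgupta et al., 2021). Of two $n\times m$ grids spanning $\mathcal D$, the grid $\xi=(\mathbf d,\boldsymbol\delta)$ is *more evenly spread* than $\xi'=(\mathbf d',\boldsymbol\delta')$ when $\mathbf d\prec\mathbf d'$ and $\boldsymbol\delta\prec\boldsymbol\delta'$.

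Those authors use the following comparison, their Theorem 5.1, to discard candidate designs.

**Theorem 5.1.** *If $\xi$ is more evenly spread than $\xi'$, then $SMSPE(\xi,\Theta)\le SMSPE(\xi',\Theta)$ for every $\Theta$, in both kriging models.*

*Proof.* This is shown in Appendix C. ∎

**Remark 5.1.** With $N$ inputs and covariance $\sigma^2\prod_{l=1}^Ne^{-\alpha_l|t_l-t_l'|}$, the matrix $R$ has $N$ Kronecker factors. Each product over the two axes in (1) and (4) becomes a product over $N$ axes. Theorems 4.1, 4.2 and 5.1 therefore hold for every $N$, with the same proofs.

## 6 Illustration

This section checks formula (4) against reported values. It is not used in the proofs.

**Illustration 6.1.** Consider ordinary kriging on $[0,1]^2$ with $\Theta=(1,0.5,0.7)$. Dasgupta et al. (2021, Illustration 6.1) refine the $4\times5$ grid $\xi=((.8,.1,.1),(.2,.1,.1,.6))$ to a $7\times7$ grid. Dividing the longest gap on each axis equally gives $\xi^+=((.2,.2,.2,.2,.1,.1),(.2,.1,.1,.2,.2,.2))$. Let $\xi_{eq}$ be the equispaced $7\times7$ grid.

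| Design | $a$ | $b$ | $\Omega_1\Omega_2$ | $SMSPE$ from (4) |
|---|---|---|---|---|
| $\xi$ | $0.20$ | $0.21$ | $1.6800$ | $0.36449$ |
| $\xi^+$ | $0.05$ | $0.07$ | $1.6867$ | $0.11636$ |
| $\xi_{eq}$ | $1/24$ | $7/120$ | $1.6868$ | $0.09749$ |

Thus $SMSPE(\xi)/SMSPE(\xi^+)\approx3.1324$ and $SMSPE(\xi_{eq})/SMSPE(\xi^+)\approx0.8378$. Both ratios agree with the efficiencies in their Table 1.

## 7 Concluding remarks

Each axis of a grid enters the criterion through two numbers only: its longest gap, and the sum of a concave function of its gaps. Equal spacing minimizes the first and maximizes the second. Both numbers emerge directly from the even and odd parts of the kriging weights, and this gives the frequentist, pseudo-Bayesian and majorization results together.

Like the original theorem, these results compare grids that span a fixed rectangle, under a constant mean. Designs that are not grids, and universal kriging, would need further arguments.

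## A Appendix

*Proof of Lemma 3.1.* Consider the weights $\boldsymbol\lambda(x)=P^{-1}\mathbf p(x)$. Since $\mathbf p(x_k)$ is the $k$th column of $P$, the vector $\boldsymbol\lambda(x_k)$ is the $k$th unit vector $\mathbf e_k$.

On $[x_i,x_{i+1}]$, every entry of $\mathbf p(x)$ is a constant multiple of $e^{s}$ or of $e^{-s}$. Hence $\boldsymbol\lambda(x)$ is a combination of $\cosh s$ and $\sinh s$ with constant vector coefficients. Its values $\mathbf e_i$ at $s=-h$ and $\mathbf e_{i+1}$ at $s=h$ determine these coefficients:
$$
\boldsymbol\lambda(x)=\frac{\cosh s}{\cosh h}\cdot\frac{\mathbf e_{i+1}+\mathbf e_i}{2}+\frac{\sinh s}{\sinh h}\cdot\frac{\mathbf e_{i+1}-\mathbf e_i}{2}.\tag{A.1}
$$
Summing the entries gives $B_1(x)$. Taking the inner product with $\mathbf p(x)$, whose entries $i$ and $i+1$ are $e^{-h-s}$ and $e^{-h+s}$, gives $A_1(x)$. This proves (2).

Every entry of $\mathbf p$ has integral $2/\alpha$ over $\mathbb R$, so
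$$
\Omega_1=\mathbf 1^TP^{-1}\mathbf 1=\frac\alpha2\int_{\mathbb R}B_1(x)\,dx .
$$
The gap $[x_i,x_{i+1}]$ contributes $\frac12\int_{-h}^{h}\frac{\cosh s}{\cosh h}\,ds=\tanh h$ to the right side. For $x\le x_1$ we have $\mathbf p(x)=e^{-\alpha(x_1-x)}\mathbf p(x_1)$, so $B_1(x)=e^{-\alpha(x_1-x)}$ and this half-line contributes $\frac12$. The half-line $x\ge x_n$ likewise contributes $\frac12$. This proves (3). ∎

## B Appendix

*Proof of Theorem 4.1.* The mean gap $\bar d=(x_n-x_1)/(n-1)$ is the same for all designs, and
$$
\max_i d_i\ge\bar d,\qquad \sum_{i=1}^{n-1}\tanh(\alpha d_i/2)\le(n-1)\tanh(\alpha\bar d/2).
$$
The first inequality is strict unless all gaps are equal. The second is Jensen's inequality, as $\tanh$ is concave on $[0,\infty)$. Thus equal spacing in $x$ uniquely minimizes $a$ and, by (3), maximizes $\Omega_1$. Equal spacing in $y$ does the same for $b$ and $\Omega_2$. The theorem follows from Lemma 3.2. ∎

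*Proof of Theorem 4.2.* By (3) and (4), $SMSPE(\xi,\Theta)$ is continuous in $\Theta$ and lies in $[0,2\sigma^2]$. If $\xi$ differs from the equispaced grid $\xi_{eq}$, then Theorem 4.1 gives $SMSPE(\xi_{eq},\Theta)<SMSPE(\xi,\Theta)$ for all $\Theta$. Taking expectations yields $\mathcal R(\xi_{eq})\le\mathcal R(\xi)$. When $E[\sigma^2]<\infty$, both sides are finite and the inequality is strict. ∎

## C Appendix

*Proof of Theorem 5.1.* Primes mark quantities belonging to $\xi'$. By Lemma 3.2 and the symmetry between the axes, it is enough to show that $a\le a'$ and $\Omega_1\ge\Omega_1'$. None of these depends on the order of the gaps, so sort $\mathbf d$ and $\mathbf d'$ in decreasing order. The partial sums $T_k=\sum_{i\le k}(d_i'-d_i)$ are then nonnegative, and $T_{n-1}=0$. From $T_1\ge0$ we get $a\le a'$.

The other inequality is a case of the classical majorization inequality of Hardy, Littlewood, Pólya and Karamata, whose usual proof we include. The function $\phi(t)=\tanh(\alpha t/2)$ is concave on $[0,\infty)$, so the slopes $c_i=\phi'(d_i)$ are nondecreasing in $i$. By (3), the tangent line bound and summation by parts,
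$$
\Omega_1'-\Omega_1=\sum_{i=1}^{n-1}\big(\phi(d_i')-\phi(d_i)\big)\le\sum_{i=1}^{n-1}c_i(d_i'-d_i)=\sum_{k=1}^{n-2}(c_k-c_{k+1})T_k\le0 .\qquad ∎
$$

## References

Antognini, A. B. and Zagoraiou, M. (2010). Exact optimal designs for computer experiments via Kriging metamodelling. *Journal of Statistical Planning and Inference* 140, 2607–2617.

Baran, S., Sikolya, K. and Stehlík, M. (2015). Optimal designs for the methane flux in troposphere. arXiv:1404.1839.

Dasgupta, S., Mukhopadhyay, S. and Keith, J. (2021). G-optimal grid designs for kriging models. arXiv:2111.06632. Statement numbers refer to the arXiv version.

Dasgupta, S., Mukhopadhyay, S. and Keith, J. (2022). Optimal designs for some bivariate cokriging models. arXiv:2004.13967.

Dette, H. and Solinus, R. (2026). Optimal sampling designs for spatio-temporal prediction. arXiv:2612.18430.

Du, J., Zhang, H. and Mandrekar, V. S. (2009). Fixed-domain asymptotic properties of tapered maximum likelihood estimators. *Annals of Statistics* 37, 3330–3361.

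Leinster, T. and Meckes, M. W. (2017). The magnitude of a metric space: from category theory to geometric measure theory. arXiv:1606.00095.

Leinster, T. and Willerton, S. (2013). On the asymptotic magnitude of subsets of Euclidean space. arXiv:0908.1582.

Santin, G. (2022). Equally spaced points are optimal for Brownian Bridge kernel interpolation. arXiv:2210.15959.
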